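\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asump}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\var}{var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Phet}{\mathcal{P}^{\mathrm{het}}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{\bf Root-$n$ Inference on the Optimal Value of Individualized Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The effect curve of a continuous action cannot be estimated at the root-$n$ rate. We show that the value of the best individualized action usually can. The expected reward is linear in many characteristics, with coefficients that are unknown smooth functions of the action. We construct a confidence interval for the optimal value, over one or several stages, that is uniformly valid without margin, concavity, uniqueness or minimal-signal conditions. It has root-$n$ length whenever continuously distributed characteristics distinguish the actions. For a scalar action, one characteristic with a single-crossing effect suffices, and three suffice for almost every effect curve. With one stage and Gaussian errors, the estimator is semiparametrically efficient, and we characterize exactly when the optimal value is a regular parameter. For $k$-dimensional actions, the smoothness threshold for uniform root-$n$ estimation is $2+k/2$.
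\end{abstract}

\section{Introduction}

Many individualized decisions are quantities: the dose given to a patient, the price offered to a customer, or the share of wealth that a household holds in stocks. Before investing in individualization, one wants to know how much it can deliver. This calls for a confidence interval for the optimal value, the mean reward when everyone receives their best action.

\citet{DLS} take up this question for asset allocation with many characteristics. Their expected reward is linear in the characteristics, and its coefficients are step functions of the action. They prove a central limit theorem for the optimal value of this working model, provided that the nonzero steps are large enough to be detected. They motivate the parametric form by noting that a nonparametric effect curve has no root-$n$ estimator. The value of the best \emph{continuous} decision remains out of reach. Section~\ref{sec:ex} gives an example in which every grid allowed by their theory loses much more than $n^{-1/2}$.

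This study shows that the parametric form is unnecessary, and that the reason is individualization itself. If everyone has the same optimal action, the optimal value reads the effect curve at a point. If optimal actions are dispersed, it averages the curve over a distribution, and such an average can be estimated at the root-$n$ rate. The dispersion also controls the error made by maximizing an estimated curve.

\subsection*{Related Literature}

For binary actions, \citet{LvdL} characterize pathwise differentiability of the optimal value, and \citet{ZZS} develop inference for high-dimensional Q-learning. For continuous actions, fully nonparametric methods converge more slowly than $n^{-1/2}$ \citep{Kennedy,KZ,KU}. In that setting even the value of a fixed deterministic rule is nonregular \citep{FRX}, because it is an integral over a lower-dimensional set; see \citet{CG} for minimax rates for such integrals. Root-$n$ results have been obtained when the dependence on the action has a known finite-dimensional form \citep{CDLS} or is piecewise constant \citep{DLS,JIL}, and when the target is a randomized rule \citep{FRX}. We keep the deterministic optimum as the target and leave the dependence on the action nonparametric.

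The closest work on the maximization error is \citet{WBG}. They show that an estimation error that is smooth in the action yields fast regret rates, under growth and margin conditions on the Q-function. We use smoothness of the error in the same way, but replace those conditions by a convexity argument in the characteristics. Our structural condition is a quantitative form of the Spence--Mirrlees condition, known in optimal transport as the twist condition \citep{Villani}.

Several of our tools are borrowed. The link between root-$n$ estimation and Riesz representers is classical \citep{Newey}. Our weights are of the balancing type studied by \citet{HW} and \citet{CNS}, and their recursion over stages follows \citet{CNSS}. The initial fit is a local Dantzig selector \citep{CT}. Widening an interval by a bias bound is in the spirit of \citet{AK}. The lower bound uses the moment-matching method of \citet{LNS} and \citet{CL}.

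\subsection*{Main Challenges and Contributions}

There are three obstacles. Almost nobody in the sample receives an interior optimal action exactly, so inverse probability weights do not exist. Maximizing an estimate creates a bias that can exceed $n^{-1/2}$ when rewards are flat or multimodal. With several stages, both errors are passed backward.

First, we identify when the optimal value is regular. The optimal action must be almost surely unique, and its \emph{marginal} distribution must have a square-integrable density relative to that of the observed action. We give a primitive heterogeneity condition that ensures this, holds generically, and makes the maximization bias quadratic.

Second, we construct an interval that is valid whether or not the heterogeneity condition holds. When it holds, the interval has root-$n$ length and the estimator is asymptotically normal. The assignment density may be unknown and arbitrarily rough, and the dimension may exceed the sample size. The result covers several stages and vector actions, two directions left open by \citet{DLS}.

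Third, we prove that the smoothness requirement is sharp. For a scalar action, uniform root-$n$ inference is possible with more than $5/2$ derivatives and impossible with fewer.

Section~\ref{sec:frame} describes the model and the procedure, and Section~\ref{sec:prop} states the results. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Framework for Continuous-Action Value Inference}\label{sec:frame}

\subsection{Model Setup}

We observe $n$ independent copies of $O=(X_t,A_t,R_t)_{t\le T}$. At stage $t$, the vector $X_t\in[-1,1]^d$ contains the characteristics and has first coordinate $1$. The action is $A_t\in\cA=[0,1]^k$, and the reward is $R_t$. Let $H_t=(X_1,A_1,R_1,\dots,X_t)$. With $V_{T+1}=0$, we assume the Q-learning model
\begin{equation}\label{model}
\begin{gathered}
R_t+V_{t+1}(X_{t+1})=Q_t(X_t,A_t)+\xi_t,\qquad E(\xi_t\mid H_t,A_t)=0,\\
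Q_t(x,a)=x^\top\psi_t(a),\qquad V_t(x)=\max_{a\in\cA}Q_t(x,a).
\end{gathered}
\end{equation}
Let $\pi_t^*(x)$ be a measurable choice of maximizer. The target is
\[
v^*=E\,V_1(X_1).
\]
Under the usual consistency and sequential ignorability conditions, this is the optimal value. The model of \citet{DLS} has $T=k=1$, a randomized action, and a step function $\psi_1$.

We write $|\cdot|$ for the $\ell_1$ norm. A \emph{face} of $\cA$ is obtained by fixing some coordinates, possibly none, at $0$ or $1$ and letting the others range over $(0,1)$. Let $\mu$ be the sum of the Lebesgue measures on all faces, with unit mass at each vertex. For $k=1$, this is Lebesgue measure plus atoms at $0$ and $1$.

Fix $s>2$ and put $r=\lceil s\rceil-1$. The H\"older norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. The numbers $T,k,s$ and a constant $K$ are fixed. The dimension $d$ and a sparsity bound $q\ge1$ may grow with $n$.

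\begin{asump}\label{A1}
For each $t$:
(1) at most $q$ coordinates of $\psi_t$ are nonzero functions, and $\sum_j\|\psi_{tj}\|_{C^s}\le K$;
(2) $E(X_tX_t^\top)\succeq K^{-1}I$ and $E\{\exp(\xi_t^2/K^2)\mid H_t,A_t\}\le2$;
(3) given $X_t=x$, the action $A_t$ has a $\mu$-density $p_t(a\mid x)\le K$, and $p_t(a\mid x)\ge1/K$ for $a\in(0,1)^k$.
\end{asump}

Let $\cP_n$ be the class of laws satisfying \eqref{model} and Assumption~\ref{A1}. It contains laws with discrete characteristics, with ties, and with no action effect at all. The next condition is needed for the length of our interval, but not for its coverage.

\begin{asump}[Heterogeneity]\label{A2}
For each $t$ there is a set $J$ of $m\le K$ coordinates such that, with $Z=(X_{tj})_{j\in J}$ and $U=(X_{tj})_{j\notin J}$:
(1) given $U$, the vector $Z$ has a Lebesgue density bounded by $K$;
(2) for all $a,a'\in\cA$,
\begin{equation}\label{twist}
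\max_{j\in J}|\psi_{tj}(a)-\psi_{tj}(a')|\ge|a-a'|/K;
\end{equation}
(3) $p_t\ge1/K$ also on every boundary face that contains $\pi_t^*(X_t)$ with positive probability.
\end{asump}

Let $\Phet_n\subset\cP_n$ be the subclass satisfying Assumption~\ref{A2}.

\begin{rem}
For $k=m=1$, condition \eqref{twist} says that $|\psi_{tj}'|\ge1/K$. For instance, the marginal benefit of holding stocks may increase with wealth. No restriction is placed on the shape of $Q_t(x,\cdot)$, because the intercept curve is free. Part (3) asks that corner solutions, such as holding no stocks, occur in the data if they are optimal for a positive fraction of people.
\end{rem}

\begin{asump}\label{A3}
Let $\delta=1/\lceil\{n/\log(dn)\}^{1/(2s+k)}\rceil$. For some fixed $\nu>0$,
\[
q^{2T}\delta^{2s-2}+q^T\delta^{3s/2}=O(n^{-1/2-\nu}).
\]
\end{asump}

\begin{rem}
Assumption~\ref{A3} holds if $s>\max(2+k/2,k)$ and $q+\log d$ is at most a sufficiently small power of $n$. For $k\le4$, the smoothness requirement is simply $s>2+k/2$. When $T=1$ and $d$ is polynomial in $n$, the permitted sparsity approaches $n^{1/4}$ as $s$ grows.
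\end{rem}

\subsection{Balancing with a Data-Driven Bias Bound}

The procedure uses $s,q,\nu$. It does not use $K$, $J$ or $p_t$. Put $\Lambda=\log n$ and
\[
\lambda_t=\Lambda(q\Lambda)^{T-t}\delta^s,\quad
\eta=\Lambda(q\Lambda)^T\delta^s,\quad
\epsilon=\eta/\delta,\quad
\tau=n^{-1/2-\nu/2}/\eta,\quad B_t=\Lambda^t.
\]
Here $\eta$ and $\epsilon$ will bound the estimation error of $Q_t$ and its slope in $a$. Split off $T+1$ subsamples of size $n_0=\lceil n/\Lambda\rceil$, with empirical measures $\PP_0,\dots,\PP_T$. The remaining $N\sim n$ observations have empirical measure $\PP_*$.

Divide $\cA$ into closed cubes $c$ of side $\delta$, with centers $a_c$ and interiors $c^\circ$. Let $\Phi_c(x,a)$ be the vector of all products $x_j\{(a-a_c)/\delta\}^u$, where $j\le d$ and $u$ is a multi-index with $|u|\le r$. Fix a smooth partition of unity $(\chi_c)$ on $\cA$ such that $\chi_c(a)=0$ when $\|a-a_c\|_\infty\ge\delta$ and $|\partial^u\chi_c|\le C\delta^{-|u|}$ for $|u|\le r$. For $f(x,a)=x^\top g(a)$, define
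\[
\|g_j\|_c=\max_{|u|\le r}\ \delta^{|u|}\sup_{a\in c}|\partial^ug_j(a)|,
\qquad \|f\|_\delta=\max_c\sum_{j=1}^d\|g_j\|_c.
\]
Let $\cF$ be the uniform closure of $\{f:\|f\|_\delta\le1\}$. It is compact, convex and symmetric. Its members are bounded by $1$ and are $\delta^{-1}$-Lipschitz in $a$. Finally, let $\rho_B(y)=y^2$ for $|y|\le B$ and $\rho_B(y)=2B|y|-B^2$ otherwise.

We call the procedure Balancing and Regret-Adjusted Value Estimation (BRAVE). All optimizers are chosen measurably, and a weight $\wh\gamma_t$ written without arguments is evaluated at $(X_t,A_t)$.

\begin{framed}
\noindent{\bf Algorithm BRAVE}

\medskip\noindent
{\bf Step I.} Set $\wh V_{T+1}=0$. For $t=T,\dots,1$ and each cube $c$, let $\wh\theta_{tc}$ minimize $|\theta|$ subject to
\[
\Big\|\delta^{-k}\PP_0\big[\mathbf 1\{A_t\in c^\circ\}\,\Phi_c\,\{R_t+\wh V_{t+1}(X_{t+1})-\Phi_c^\top\theta\}\big]\Big\|_\infty\le\lambda_t,
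\]
where $\Phi_c=\Phi_c(X_t,A_t)$. Put $\wh Q_t(x,a)=\sum_c\chi_c(a)\Phi_c(x,a)^\top\wh\theta_{tc}=x^\top\wh\psi_t(a)$. Let $\wh V_t(x)$ be its maximum over $a$, attained at $\wh\pi_t(x)$.

\medskip\noindent
{\bf Step II.} Set $\wh\gamma_0=1$. For $t=1,\dots,T$, let $\wh f_t$ minimize
\[
\PP_t\big[\rho_{B_t}\{f(X_t,A_t)\}-2\wh\gamma_{t-1}f(X_t,\wh\pi_t(X_t))\big]
\quad\text{over }f\in\cF/\tau,
\]
and let $\wh\gamma_t$ be $\wh f_t$ truncated to $[-B_t,B_t]$. Record the imbalance $\wh\Delta_t=\sup_{f\in\cF}\PP_tD_t(\wh\gamma_t,f)$, where
\[
D_t(\gamma,f)=\wh\gamma_{t-1}f(X_t,\wh\pi_t(X_t))-\gamma(X_t,A_t)f(X_t,A_t).
\]

\noindent
{\bf Step III.} Let $\wh v$ and $\wh\sigma^2$ be the mean and variance under $\PP_*$ of
\[
\wh\varphi=\wh V_1(X_1)+\sum_{t=1}^T\wh\gamma_t\{R_t+\wh V_{t+1}(X_{t+1})-\wh Q_t(X_t,A_t)\}.
\]
Compute the regret bound and the bias bound
\begin{gather*}
\wh\ell_t(x)=\min\Big[2\eta,\ \max_a\{\wh Q_t(x,a)-\wh V_t(x)+\epsilon|a-\wh\pi_t(x)|\}\Big],\\
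\wh b=\sum_{t=1}^T\big[\eta\wh\Delta_t+\PP_*\{|\wh\gamma_{t-1}|\,\wh\ell_t(X_t)\}\big].
\end{gather*}
With $z$ the standard normal quantile of order $1-\alpha/2$, report
\[
\mathrm{CI}=\wh v\pm\big\{(z\wh\sigma+\Lambda^{-1})/\sqrt N+\wh b\big\}.
\]
\end{framed}

\section{Statistical Properties}\label{sec:prop}

Unless stated otherwise, $C$ denotes a constant depending only on $T,k,s,K$. The symbols $\tO$ and $\tO_p$ hide powers of $\log n$. A statement holds \emph{uniformly} over a class if it holds along every sequence of laws in that class.

\subsection{Regularity of the Optimal Value}

In this subsection we consider one stage and drop the index $t$. For the first theorem, let $T=1$, let $d$ be fixed and $\psi$ continuous, and let $\xi\sim\mathcal N(0,\sigma_0^2)$ be independent of $(X,A)$, with $\sigma_0>0$. Consider the submodels that multiply the law of $(X,A)$ by $1+hS$ and replace $\psi$ by $\psi+hg$, where $S$ is bounded with mean zero and $g$ is smooth. As usual, $v^*$ is \emph{pathwise differentiable} if its right derivative at $h=0$ is a bounded linear functional of the score.

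\begin{thm}\label{thm:reg}
In this Gaussian model, let $A$ have an arbitrary law $G$, and suppose that $E(XX^\top\mid A)\succeq K^{-1}I$. Then $v^*$ is pathwise differentiable if and only if $Q(X,\cdot)$ has almost surely a unique maximizer and the law of $\pi^*(X)$ has a $G$-density in $L^2(G)$.
\end{thm}

The joint law of $(X,\pi^*(X))$ is typically singular to that of $(X,A)$. The theorem compares only the laws of the actions. The next result shows that heterogeneity gives this overlap and also controls the maximization bias.

\begin{prp}\label{prp:geo}
Under Assumptions~\ref{A1} and~\ref{A2}, the following hold at every stage.

(i) For every $h>0$,
\[
E\max_a\{Q(X,a)-V(X)+h|a-\pi^*(X)|\}\le Ch^2,
\]
and the maximizer of $Q(X,\cdot)$ is almost surely unique. This part uses only Assumption~\ref{A2}(1)--(2), continuity of $\psi$, and $\sup_a|\psi_j(a)|\le K$ for $j\in J$.

(ii) Given $U$, the action $\pi^*(X)$ has a $\mu$-density bounded by $C$.

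(iii) For each bounded function $\omega(x)$ there is a function $\gamma^\circ(x,a)$ with $\|\gamma^\circ\|_\infty\le C\|\omega\|_\infty$ and $E\gamma^\circ(X,A)^2\le CE\omega(X)^2$ such that, for all bounded measurable $g$,
\begin{equation}\label{riesz}
E\{\gamma^\circ(X,A)X^\top g(A)\}=E\{\omega(X)X^\top g(\pi^*(X))\}.
\end{equation}
\end{prp}

With enough continuous characteristics, \eqref{twist} fails only for exceptional curves. This is a form of Whitney's embedding argument.

\begin{prp}\label{prp:generic}
Let $m\ge2k+1$ and let $g:\cA\to\R^m$ be twice continuously differentiable. For Lebesgue-almost every $M\in\R^{m\times k}$, the curve $g(a)+Ma$ satisfies \eqref{twist} for some $K$.
\end{prp}

\subsection{Optimal Value Estimation and Inference}

The first result makes no use of heterogeneity.

\begin{thm}\label{thm:cover}
Under Assumption~\ref{A3},
\[
\liminf_{n\to\infty}\inf_{P\in\cP_n}P(v^*\in\mathrm{CI})\ge1-\alpha,
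\]
and the length of $\mathrm{CI}$ is $\tO_p(q^T\delta^s)$ uniformly over $\cP_n$.
\end{thm}

Under heterogeneity the same interval has the parametric length. To describe its limit, put $\gamma_0^*=1$ and
\begin{equation}\label{gstar}
\gamma_t^*(x,a)=x^\top\Sigma_t(a)^{-1}w_t(a),\qquad
\Sigma_t(a)=E\{X_tX_t^\top p_t(a\mid X_t)\}.
\end{equation}
Here $w_t$ is the $\mu$-density of the vector measure $E[\gamma_{t-1}^*X_t\mathbf 1\{\pi_t^*(X_t)\in\cdot\,\}]$, which exists by Proposition~\ref{prp:geo}(ii). We set $\gamma_t^*=0$ on faces that contain $\pi_t^*(X_t)$ with probability zero.

\begin{thm}\label{thm:main}
Let Assumption~\ref{A3} hold.

(i) Uniformly over $\Phet_n$, we have $\wh b=o_p(n^{-1/2})$, and both $\wh v-v^*$ and the length of $\mathrm{CI}$ are $O_p(n^{-1/2})$.

(ii) Uniformly over the laws in $\Phet_n$ with $E(\xi_1^2\mid X_1,A_1)\ge1/K$,
\[
\sqrt n\,(\wh v-v^*)/\wh\sigma\xrightarrow{\mathcal D}\mathcal N(0,1),
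\]
and the half-length of $\mathrm{CI}$ is $\{1+o_p(1)\}z\wh\sigma/\sqrt n$.

(iii) For a fixed law satisfying Assumptions~\ref{A1} and~\ref{A2},
\[
\sqrt n\,(\wh v-v^*)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi^*(O_i)-v^*\}+o_p(1),
\qquad \varphi^*=V_1(X_1)+\sum_{t=1}^T\gamma_t^*\xi_t.
\]
If $T=1$ and $\xi_1$ is Gaussian and independent of $(X_1,A_1)$, then $\varphi^*-v^*$ is the efficient influence function.
\end{thm}

\begin{rem}
The estimators $\wh Q_t$ converge only at a nonparametric rate, and no rate is required of the weights. For $T=1$, the proof also shows that $\wh\pi_1$ has regret $o_p(n^{-1/2})$ over $\Phet_n$. Part (ii) therefore holds as well for the value of the learned rule.
\end{rem}

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}
Let $T=1$, $k\ge1$ and $s>2$.

(i) If $q^2\delta^{2s-2}=O(n^{-1/2-\nu})$ for some $\nu>0$, there is an estimator of $v^*$ whose error is $O_p(n^{-1/2})$ uniformly over $\Phet_n$. For fixed $d$ and $q$, this holds whenever $s>2+k/2$.

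(ii) Let $d=q=k+1$, and let $K$ be large enough in terms of $s$ and $k$. For every $\iota>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde v}\sup_{P\in\Phet_n}
P\Big(|\widetilde v-v^*|\ge n^{-\frac{2s-2}{2s+k}-\iota}\Big)\ge\frac12,
\]
where the infimum is over all estimators.

(iii) In the setting of (ii), there is $c_0>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde v}\sup_{P\in\cP_n}
P\Big(|\widetilde v-v^*|\ge c_0n^{-\frac{s}{2s+k}}\Big)\ge\frac14.
\]
Both lower bounds hold even if the laws of $(X,A)$ and of the noise are known.
\end{thm}

\begin{rem}
The exponent $(2s-2)/(2s+k)$ is below $1/2$ exactly when $s<2+k/2$. In that range, (ii) rules out a uniformly root-$n$ estimator. Applied to midpoints, it also rules out a uniformly valid interval of root-$n$ length for $\alpha<1/2$. Part (iii) shows that heterogeneity cannot be dropped. For fixed $d$ and $q$, the worst-case length in Theorem~\ref{thm:cover} matches this bound up to logarithms.
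\end{rem}

\section{An Example}\label{sec:ex}

Let $T=k=1$ and $X=(1,Z)$, where $Z$ and $A$ are independent and uniform on $[0,1]$. Let the noise be $\mathcal N(0,\sigma_0^2)$. Suppose that the true reward has the mean--variance form $Q(X,a)=Za-a^2/2$, and that the analyst knows only that $\psi$ is smooth. Then $\pi^*(X)=Z$, $V(X)=Z^2/2$ and $v^*=1/6$. In \eqref{gstar} we have $w(a)=(1,a)^\top$, so
\[
\gamma^*(X,a)=1+12(Z-\tfrac12)(a-\tfrac12),\qquad
\sqrt n\,(\wh v-v^*)\xrightarrow{\mathcal D}\mathcal N\big(0,\tfrac1{45}+2\sigma_0^2\big).
\]
An experiment that assigned everyone the optimal action and averaged the rewards would have variance $1/45+\sigma_0^2$. Thus not knowing the effect curve only doubles the noise term. By contrast, the value $1/8$ of the best \emph{common} action has no locally uniform root-$n$ estimator. A bump in the intercept curve at $a=1/2$ changes it by order $n^{-s/(2s+1)}$ at bounded Kullback--Leibler cost.

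A rule confined to $L_n$ grid points $a_l$ loses at least $E\min_l(Z-a_l)^2/2\ge1/(24L_n^2)$. All adjacent coefficients differ here, so the nonsparsity coefficient $s_n$ of \citet{DLS} is at least of order $L_n$. Their condition $L_ns_n^2=o(\sqrt n)$ then gives $L_n=o(n^{1/6})$, and the loss is of larger order than $n^{-1/3}$.

\section{Conclusion and Discussion}\label{sec:conc}

When rewards are linear in the characteristics, dispersion of the optimal actions makes the optimal value a root-$n$ parameter, even though the effect of the action is nonparametric. One interval adapts to this dispersion and remains valid without it.

Some questions are not settled here. We do not treat the endpoint $s=2+k/2$. For $k\ge5$, the one-stage estimation threshold is sharp, but our interval requires $s>k$. Efficiency is proved only for one stage with homoscedastic Gaussian errors. Finally, the tuning constants are chosen for asymptotic validity, and we have not studied their finite-sample calibration.

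\appendix
\section{Proofs for Section 3.1}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The score of the submodel is $S+X^\top g(A)\xi/\sigma_0^2$. Let $\cA^*(x)$ be the set of maximizers of $Q(x,\cdot)$. By Danskin's formula and dominated convergence, the right derivative of $v^*$ is
\begin{equation}\label{deriv}
E\{V(X)S\}+E\max_{a\in\cA^*(X)}X^\top g(a).
\end{equation}
Suppose that this is a bounded linear functional of the score. Take $S=0$, and let $g$ have only an intercept coordinate $g_1$. Adding the derivatives for $g_1(a)=a_i$ and $g_1(a)=-a_i$ gives $E(\max_{\cA^*(X)}a_i-\min_{\cA^*(X)}a_i)=0$ for each $i$. Hence the maximizer is almost surely unique. Boundedness gives $|Eg_1(\pi^*(X))|\le C'\|g_1\|_{L^2(G)}$ for some $C'$ and all smooth $g_1$. By the Riesz theorem, this functional is integration against some $p^*\in L^2(G)$. Smooth functions determine finite signed measures, so $p^*$ is the density of $\pi^*(X)$.

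Conversely, under the two conditions \eqref{deriv} is linear, and
\[
|EX^\top g(\pi^*(X))|\le\int|g|p^*\,dG
\le\sqrt{dK}\,\|p^*\|_{L^2(G)}\,[E\{X^\top g(A)\}^2]^{1/2}.
\]
The two parts of the score are orthogonal, so \eqref{deriv} is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:geo}]
(i) Extend $V(x)=\max_ax^\top\psi(a)$ to $\R^d$. It is convex, and $K$-Lipschitz in each $x_j$ with $j\in J$. Put $y=Kh$ and
\[
S_j(x)=V(x+y\mathbf e_j)+V(x-y\mathbf e_j)-2V(x)\ge0.
\]
Given $x$ and $a$, use \eqref{twist} to choose $j\in J$ and a sign such that $\pm\{\psi_j(a)-\psi_j(\pi^*(x))\}\ge|a-\pi^*(x)|/K$. Bound $V(x\pm y\mathbf e_j)$ from below using the action $a$, and $V(x\mp y\mathbf e_j)$ using the action $\pi^*(x)$. This gives
\[
S_j(x)\ge Q(x,a)-V(x)+h|a-\pi^*(x)|.
\]
The maximum in (i) is therefore at most $\sum_{j\in J}S_j(X)$. As a function of $x_j$, $S_j$ is the convolution of $(y-|\cdot|)_+$ with the second derivative of $V$, which is a positive measure of mass at most $2K$. Thus $\int_\R S_j\,dx_j\le2Ky^2$. Integrating over the other coordinates of $Z$ gives $E\{S_j(X)\mid U\}\le2^mK^2y^2$, and the bound follows. Restricting the maximum to $\cA^*(X)$ gives $E\max_{\cA^*(X)}|a-\pi^*(X)|\le Ch$ for all $h>0$. This proves uniqueness.

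(ii) Vertices have unit $\mu$-mass and need no argument. Fix a face of dimension $k'\ge1$ and a point $a$ in it. Let $\nabla$ be the gradient in the free coordinates of the face. If $\pi^*(X)$ lies in this face and within distance $h$ of $a$, then $\nabla Q(X,\pi^*(X))=0$. Since $s>2$, it follows that $|\nabla Q(X,a)|\le Ch$.

Now $\nabla Q(X,a)$ equals $M^\top Z$ plus a function of $U$, where $M$ is the $m\times k'$ Jacobian of $(\psi_j)_{j\in J}$ at $a$. By \eqref{twist}, $M^\top M\succeq K^{-2}I$. Given $U$, the event thus confines $Z$ to a subset of $[-1,1]^m$ of volume at most $Ch^{k'}$. Every ball of radius $h$ in the face consequently has conditional probability at most $Ch^{k'}$. Covering by balls proves (ii).

(iii) Let $p^*(a\mid U)\le C$ be the density in (ii), and put $\bar Z=(1,Z^\top)^\top$. Define
\[
w(U,a)=p^*(a\mid U)\,E\{\omega(X)\bar Z\mid U,\pi^*(X)=a\},\qquad
\Sigma(U,a)=E\{\bar Z\bar Z^\top p(a\mid X)\mid U\}.
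\]
Since $Z$ is bounded and has a bounded conditional density, there is $c_0>0$ with $P(|y^\top\bar Z|\le c_0\mid U)\le1/2$ for all Euclidean unit vectors $y$. Hence $\Sigma(U,a)\succeq C^{-1}I$ on every face that contains $\pi^*(X)$ with positive probability. On those faces put $\gamma^\circ=\bar Z^\top\Sigma^{-1}w$. On the others, where $w=0$, put $\gamma^\circ=0$.

We can write $X^\top g(a)=\bar Z^\top\widetilde g(U,a)$, and both sides of \eqref{riesz} then equal $E\int w^\top\widetilde g\,d\mu$. The sup-norm bound is immediate. By Jensen's inequality and $p^*\le C$,
\[
E(\gamma^\circ)^2\le CE\!\int\|w\|_2^2\,d\mu
\le CE\!\int p^*(a\mid U)E\{\omega^2\mid U,\pi^*(X)=a\}\,d\mu(a)=CE\omega^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:generic}]
Suppose that \eqref{twist} fails for every $K$. By compactness, either $M(a-a')=g(a')-g(a)$ for some $a\ne a'$, or $My=-Dg(a)y$ for some $a$ and $y\ne0$. Choose a nonzero coordinate $i$ of $a-a'$ or of $y$. The equation expresses column $i$ of $M$ as a locally Lipschitz function of the other columns and of $2k$ real parameters. Since $2k<m$, for fixed other columns these values form a null set in $\R^m$. Apply Fubini's theorem and take the union over $i$.
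\end{proof}

\section{Auxiliary Lemmas}

Below, $n$ is large, and $P$ applied to a fitted function denotes its expectation over a new observation. Put $\zeta=\{\log(dn)/(n_0\delta^k)\}^{1/2}\asymp\Lambda^{1/2}\delta^s$. The bound on the first term in Assumption~\ref{A3} implies $s>2+k/2$, and hence $r>k/2$. It also gives
\begin{equation}\label{rates}
\begin{gathered}
\epsilon^2=\tO(n^{-1/2-\nu}),\qquad \eta+q\zeta=\tO(n^{-1/4}),\qquad\tau\to0,\\
\frac\zeta\tau+\frac{\epsilon}{\delta\tau}=(\eta\zeta+\epsilon^2)n^{1/2+\nu/2}=\tO(n^{-\nu/2}).
\end{gathered}
\end{equation}
The second term in Assumption~\ref{A3} is used only to obtain
\begin{equation}\label{rate2}
\eta\zeta/\tau=\tO(q^{2T}\delta^{3s}n^{1/2+\nu/2})=\tO(n^{-1/2-3\nu/2}).
\end{equation}

\begin{lem}\label{lem:pilot}
Let $e_t=\wh Q_t-Q_t$. The event $\mathcal E=\{\max_t\|e_t\|_\delta\le\eta\}$ depends only on $\PP_0$, and its probability tends to one uniformly over $\cP_n$.
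\end{lem}

\begin{proof}
Fix $t$, and write $\mathbf 1_c=\mathbf 1\{A_t\in c^\circ\}$. Let $\Gamma_c=\delta^{-k}P(\mathbf 1_c\Phi_c\Phi_c^\top)$, and let $\wh\Gamma_c$ be its version under $\PP_0$. The matrix $\Gamma_c$ dominates the Kronecker product of $K^{-1}E(X_tX_t^\top)$ and the Gram matrix of the monomials on $[-1/2,1/2]^k$. Hence $\Gamma_c\succeq C^{-1}I$. The entries of $\Phi_c$ are bounded by $1$ on $c$, and $P\mathbf 1_c\le K\delta^k$. By Bernstein's inequality and a union bound over $O(nd^2)$ averages, with probability tending to one, for all $t$ and $c$,
\[
\delta^{-k}\PP_0\mathbf 1_c\le C,\qquad
\max_{i,j}|(\wh\Gamma_c-\Gamma_c)_{ij}|\le C\zeta,\qquad
\|\delta^{-k}\PP_0(\mathbf 1_c\Phi_c\xi_t)\|_\infty\le C\zeta.
\]
On this event we prove $\|e_t\|_\delta\le Cq\lambda_t$ by backward induction. This suffices because $\eta=q\Lambda\lambda_1$.

Let $\theta_{tc}$ contain the scaled Taylor coefficients of $\psi_t$ at $a_c$. It has at most $Cq$ nonzero entries, and $|Q_t-\Phi_c^\top\theta_{tc}|\le C\delta^s$ on $c$. For $t<T$, the induction hypothesis gives $\|\wh V_{t+1}-V_{t+1}\|_\infty\le Cq\lambda_{t+1}=C\lambda_t/\Lambda$. For $t=T$ this difference is zero. Since $\zeta+\delta^s=o(\lambda_t)$, the vector $\theta_{tc}$ is feasible in Step~I.

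Put $y=\wh\theta_{tc}-\theta_{tc}$. Feasibility gives $\|\wh\Gamma_cy\|_\infty\le2\lambda_t$. Because $|\wh\theta_{tc}|\le|\theta_{tc}|$, at least half of $|y|$ lies on the support of $\theta_{tc}$, so $|y|\le C\sqrt q\|y\|_2$. Therefore
\[
|y|^2/(Cq)\le y^\top\Gamma_cy\le2\lambda_t|y|+C\zeta|y|^2.
\]
As $q\zeta\to0$, we obtain $|y|\le Cq\lambda_t$. Finally,
\[
e_t=\sum_c\chi_c\big\{\Phi_c^\top(\wh\theta_{tc}-\theta_{tc})+(\Phi_c^\top\theta_{tc}-Q_t)\big\}.
\]
At most $3^k$ terms are nonzero on any cube. On the support of $\chi_c$, the derivative of order $u$ of the Taylor remainder of $\psi_{tj}$ is at most $C\|\psi_{tj}\|_{C^s}\delta^{s-|u|}$. Leibniz's rule gives $\|e_t\|_\delta\le C(q\lambda_t+\delta^s)\le Cq\lambda_t$.
\end{proof}

\begin{lem}\label{lem:emp}
Condition on $\PP_0,\dots,\PP_{t-1}$. For fixed functions $\gamma$ and $f_0$ with $|\gamma|\le B_t$ and $|f_0|\le1$,
\begin{align}
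E\sup_{f\in\cF}|(\PP_t-P)D_t(\gamma,f)|&\le CB_t\zeta,\label{emp1}\\
E|(\PP_t-P)D_t(\wh\gamma_t,f_0)|+E|(\PP_t-P)\wh\gamma_t^2|&\le CB_t\zeta/\tau.\label{emp2}
\end{align}
\end{lem}

\begin{proof}
Fix any points $(x_i,a_i)_{i\le n_0}$, and let $\varsigma_i$ be independent random signs. Assign each $a_i$ to one cube containing it, and let $n_c$ be the number assigned to $c$. Then
\[
\sup_{f\in\cF}\Big|\sum_i\varsigma_if(x_i,a_i)\Big|\le\sum_c\max_{j\le d}S_{cj},\qquad
S_{cj}=\sup_{\|g\|_c\le1}\Big|\sum_{i\in c}\varsigma_ix_{ij}g(a_i)\Big|.
\]
After rescaling, $\{g:\|g\|_c\le1\}$ is a ball of $C^r([0,1]^k)$. Its sup-norm entropy at radius $h$ is at most $Ch^{-k/r}$ \citep[Theorem 2.7.1]{vdVW}. Since $r>k/2$, Dudley's entropy bound gives $ES_{cj}\le C\sqrt{n_c}$. The bounded differences inequality then gives $E\max_jS_{cj}\le C\{n_c\log(dn)\}^{1/2}$. Because $\sum_c\sqrt{n_c}\le(n_0\delta^{-k})^{1/2}$,
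\[
E\sup_{f\in\cF}\Big|\frac1{n_0}\sum_i\varsigma_if(x_i,a_i)\Big|\le C\zeta.
\]
The points were arbitrary, so this applies both to the observed actions and to the actions $\wh\pi_t(X_t)$.

Composing the $i$th summand with an $L$-Lipschitz map that vanishes at zero multiplies this bound by at most $2L$ \citep[Theorem 4.12]{LT}. Together with symmetrization, this proves \eqref{emp1}. The weight $\wh\gamma_t$ is a truncation of $f/\tau$ for some $f\in\cF$. Its product with $f_0$ and its square are Lipschitz in the value of $f$, with constants $1/\tau$ and $2B_t/\tau$. The remaining term of $D_t(\wh\gamma_t,f_0)$ is a fixed function bounded by $B_t$, and $n_0^{-1/2}\le\zeta/\tau$. This proves \eqref{emp2}.
\end{proof}

\begin{lem}\label{lem:basic}
For every function $\gamma$ with $|\gamma|\le B_t$,
\[
\PP_t\wh\gamma_t^2+\frac2\tau\wh\Delta_t\le\PP_t\gamma^2+\frac2\tau\sup_{f\in\cF}\PP_tD_t(\gamma,f).
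\]
\end{lem}

\begin{proof}
Since $\rho_{B_t}'(\wh f_t)=2\wh\gamma_t$, the first-order condition in Step~II says that $\PP_tD_t(\wh\gamma_t,f-\wh f_t)\le0$ for all $f\in\cF/\tau$. Thus
\[
\wh\Delta_t/\tau=\PP_tD_t(\wh\gamma_t,\wh f_t)=\PP_tD_t(\gamma,\wh f_t)+\PP_t\{(\gamma-\wh\gamma_t)\wh f_t\}.
\]
Truncation is projection onto $[-B_t,B_t]$, so $(\gamma-\wh\gamma_t)\wh f_t\le(\gamma-\wh\gamma_t)\wh\gamma_t\le(\gamma^2-\wh\gamma_t^2)/2$.
\end{proof}

\section{Proofs for Section 3.2}

We work on the event $\mathcal E$. There $\pm e_t/\eta\in\cF$, $|e_t|\le\eta$, and $e_t$ is $\epsilon$-Lipschitz in $a$. Let $\sigma^2=P(\wh\varphi-P\wh\varphi)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\ell_t(x)=V_t(x)-Q_t(x,\wh\pi_t(x))$. Suppressing $x$, we have
\begin{equation}\label{regret}
0\le\ell_t=\wh Q_t(\pi_t^*)-\wh V_t+e_t(\wh\pi_t)-e_t(\pi_t^*)
\le\wh Q_t(\pi_t^*)-\wh V_t+\epsilon|\pi_t^*-\wh\pi_t|.
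\end{equation}
The equality also gives $\ell_t\le2\eta$, so $0\le\ell_t\le\wh\ell_t$. By \eqref{model},
\begin{equation}\label{phi}
\wh\varphi=V_1(X_1)+\sum_t\wh\gamma_t\xi_t
+\sum_t\big\{\wh\gamma_{t-1}(\wh V_t-V_t)(X_t)-\wh\gamma_te_t(X_t,A_t)\big\}.
\end{equation}
Since $\wh V_t-V_t=e_t(\cdot,\wh\pi_t)-\ell_t$, this yields the exact identity
\[
P\wh\varphi-v^*=\sum_t\big[PD_t(\wh\gamma_t,e_t)-P\{\wh\gamma_{t-1}\ell_t(X_t)\}\big].
\]
We have $|\PP_tD_t(\wh\gamma_t,e_t)|\le\eta\wh\Delta_t$. By \eqref{emp2} with $f_0=e_t/\eta$, replacing $\PP_t$ by $P$ costs $\tO_p(\eta\zeta/\tau)$. By Chebyshev's inequality, $(\PP_*-P)(|\wh\gamma_{t-1}|\wh\ell_t)=\tO_p(\eta n^{-1/2})$. With \eqref{rates} and \eqref{rate2}, we obtain
\begin{equation}\label{bias}
|P\wh\varphi-v^*|\le\wh b+o_p(n^{-1/2}\Lambda^{-1}).
\end{equation}

Now condition on $\PP_0,\dots,\PP_T$. By \eqref{phi}, $P\wh\varphi^4\le C\Lambda^{4T}$. Hence $\wh\sigma^2-\sigma^2=\tO_p(n^{-1/2})$, and $\wh\sigma-\sigma=o_p(\Lambda^{-1})$. The conditional probability of
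\[
\sqrt N\,|(\PP_*-P)\wh\varphi|>z\sigma+(2\Lambda)^{-1}
\]
is at most $\alpha+\tO(n^{-1/2})$ if $\sigma\ge\Lambda^{-2}$, by the Berry--Esseen theorem. Otherwise it is at most $4\Lambda^{-2}$, by Chebyshev's inequality. Together with \eqref{bias}, this proves coverage.

Finally, $\wh\Delta_t\le2B_t$ and $\wh\ell_t\le2\eta$, so $\wh b\le4T\Lambda^T\eta$. Since $\wh\sigma=\tO_p(1)$ and $n^{-1/2}\le\eta$, the length bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Each coordinate of $\wh\psi_t-\psi_t$ is bounded by $\eta$ and is $\epsilon$-Lipschitz. As $\eta,\epsilon\to0$, Proposition~\ref{prp:geo}(i) applies to $\wh\psi_t$ and $\wh\pi_t$, with $2K$ in place of $K$. Taking $h=\epsilon$ bounds $P\wh\ell_t$. For $h=2\epsilon$, inequality \eqref{regret} shows that the maximum in that proposition is at least $\epsilon|\wh\pi_t-\pi_t^*|$. Therefore
\begin{equation}\label{quad}
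P\wh\ell_t\le C\epsilon^2,\qquad P|\wh\pi_t-\pi_t^*|\le C\epsilon.
\end{equation}

Condition on $\PP_0,\dots,\PP_{t-1}$. Apply Proposition~\ref{prp:geo}(iii) with $\omega(X_t)=E(\wh\gamma_{t-1}\mid X_t)$. The resulting $\gamma^\circ$ satisfies $|\gamma^\circ|\le CB_{t-1}\le B_t$ and $P(\gamma^\circ)^2\le CP\wh\gamma_{t-1}^2$. By \eqref{riesz} and \eqref{quad}, for all $f\in\cF$,
\[
|PD_t(\gamma^\circ,f)|=\big|P\big[\wh\gamma_{t-1}\{f(X_t,\wh\pi_t(X_t))-f(X_t,\pi_t^*(X_t))\}\big]\big|\le CB_t\epsilon/\delta.
\]
Thus $\tau^{-1}\sup_{\cF}\PP_tD_t(\gamma^\circ,f)=o_p(1)$ by \eqref{emp1} and \eqref{rates}. Also $(\PP_t-P)(\gamma^\circ)^2=o_p(1)$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{oracle}
\PP_t\wh\gamma_t^2+2\wh\Delta_t/\tau\le P(\gamma^\circ)^2+o_p(1).
\end{equation}
By \eqref{emp2}, the same holds with $P\wh\gamma_t^2$ on the left. Induction on $t$ gives $P\wh\gamma_t^2=O_p(1)$ and $\wh\Delta_t=O_p(\tau)$. With \eqref{quad},
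\[
\wh b=O_p(\eta\tau)+\tO_p(\epsilon^2)=o_p(n^{-1/2}).
\]
Now \eqref{bias} gives
\begin{equation}\label{linear}
\wh v-v^*=(\PP_*-P)\wh\varphi+o_p(n^{-1/2}).
\end{equation}
The last sum in \eqref{phi} is uniformly $O(\Lambda^T\eta)=o(1)$, and the $\wh\gamma_t\xi_t$ are martingale differences. Hence
\[
\sigma=\Big\{\var V_1(X_1)+\sum_tP(\wh\gamma_t^2\xi_t^2)\Big\}^{1/2}+o(1)=O_p(1).
\]
Since $\wh\sigma-\sigma=o_p(1)$, part (i) follows.

(ii) The constant $1$ belongs to $\cF$. By \eqref{emp2},
\[
|1-P\wh\gamma_1|=|PD_1(\wh\gamma_1,1)|\le\wh\Delta_1+o_p(1)=o_p(1).
\]
Thus $P\wh\gamma_1^2\ge1-o_p(1)$ and $\sigma^2\ge1/K-o_p(1)$. The claims follow from \eqref{linear}, the conditional Berry--Esseen theorem, and $N/n\to1$.

(iii) Let $\mathcal T_t\gamma$ be given by \eqref{gstar} with a bounded weight $\gamma$ in place of $\gamma_{t-1}^*$. It satisfies \eqref{riesz} with $\omega=E(\gamma\mid X_t)$ and has the form $x^\top g(a)$. It is therefore the $L^2(P)$ projection of $\gamma^\circ$ onto the closed span of functions of that form. Hence the linear map $\mathcal T_t$ is bounded in $L^2(P)$. By Proposition~\ref{prp:geo}(ii) it is also bounded in sup norm, with a constant that depends on the fixed dimension $d$.

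We prove $P(\wh\gamma_t-\gamma_t^*)^2=o_p(1)$ by induction, the case $t=0$ being trivial. The derivation of \eqref{oracle} applies with $\mathcal T_t\wh\gamma_{t-1}$ in place of $\gamma^\circ$. It gives
\[
P\wh\gamma_t^2\le P(\mathcal T_t\wh\gamma_{t-1})^2+o_p(1)=P(\gamma_t^*)^2+o_p(1).
\]
Let $f=x^\top g(a)$ with $g$ fixed and smooth. Then $\|f\|_\delta=O(1)$, so $PD_t(\wh\gamma_t,f)=o_p(1)$ as in part (ii). By \eqref{quad} and the induction hypothesis,
\[
P(\wh\gamma_tf)=P\{\gamma_{t-1}^*f(X_t,\pi_t^*(X_t))\}+o_p(1)=P(\gamma_t^*f)+o_p(1).
\]
Smooth functions are dense in $L^2(\mu)$, so such $f$ approximate $\gamma_t^*$ in $L^2(P)$. Hence $P(\wh\gamma_t\gamma_t^*)=P(\gamma_t^*)^2+o_p(1)$. Expanding the square completes the induction.

By \eqref{phi}, $P(\wh\varphi-\varphi^*)^2=o_p(1)$, so we may replace $\wh\varphi$ by $\varphi^*$ in \eqref{linear}. The $o(n)$ training observations contribute $o_p(1)$ to the normalized sum, which proves the expansion.

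In the one-stage Gaussian model, the inner product of $\varphi^*-v^*$ with the score $S+X^\top g(A)\xi/\sigma_0^2$ equals \eqref{deriv}. Moreover, $\varphi^*-v^*$ lies in the closure of these scores. It is therefore the efficient influence function.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of (i)]
Run BRAVE with $\PP_*$ in place of $\PP_1$ in Step~II. The proofs of \eqref{quad} and \eqref{oracle} did not use \eqref{rate2}, and they remain valid for this larger sample. Thus $\PP_*\wh\gamma_1^2=O_p(1)$ and $\wh\Delta_1=O_p(\tau)$. By \eqref{phi},
\[
\wh v-v^*=(\PP_*-P)V_1+\PP_*(\wh\gamma_1\xi_1)+\PP_*D_1(\wh\gamma_1,e_1)-\PP_*\ell_1.
\]
The first term is $O_p(n^{-1/2})$. The weights do not use the rewards in $\PP_*$. Given $\PP_0$ and all $(X_i,A_i)$, the second term therefore has mean zero and variance at most $C\PP_*\wh\gamma_1^2/N$. The last two terms are $O_p(\eta\tau+\epsilon^2)=o_p(n^{-1/2})$.
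\end{proof}

\begin{proof}[Proof of (ii)]
Constants in this proof may depend on $\iota$, and we may assume that $\iota\le s/k$. The idea is to make the curvature in one direction as small as that of undetectable bumps. The value then depends on the bump heights in a nonpolynomial way.

\emph{Step 1: the family.}
Let $X=(1,Z)$ with $Z$ uniform on $[-1,1]^k$. Let $A\sim\mu/3^k$ and $\xi\sim\mathcal N(0,1)$, all independent. Fix a smooth $W\ge0$, not identically zero, with compact support in $(0,1)^k$. Put
\[
h=1/\lceil n^{(1+\iota)/(2s+k)}\rceil,\qquad\beta=\kappa h^{s-2},
\]
where $\kappa\in(0,1]$ is a constant. Divide $\cA$ into cubes $c$ of side $h$ with lower corners $a^c$. Write $a=(a_1,a_{-1})$, and for $\theta_c\in[0,\bar\theta]$ define
\[
Q_\theta(X,a)=Z^\top a-\frac\beta2a_1^2-\frac12\|a_{-1}\|_2^2-\kappa h^s\sum_c\theta_cW\Big(\frac{a-a^c}h\Big).
\]
The constant $\bar\theta$ is fixed in Step~3, independently of $\kappa$. We then choose $\kappa$ so that the last term has $C^s$ norm at most $1$. The coefficient of $Z$ is $a$, so all these laws belong to $\Phet_n$ when $K$ is large in terms of $s$ and $k$.

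\emph{Step 2: the value.}
Put $y=(Z_1/\beta,Z_{-1})$. Up to a term that does not depend on $a$ or $\theta$, the function $-Q_\theta$ equals
\[
\tfrac\beta2(a_1-y_1)^2+\tfrac12\|a_{-1}-y_{-1}\|_2^2
\]
plus the nonnegative bumps. If $y\notin\cA$, this quadratic is minimized on the boundary of $\cA$, where the bumps vanish. The maximum of $Q_\theta$ then does not depend on $\theta$.

Suppose that $y$ lies in a cube $c$. The coordinatewise projection of any $a\notin c$ onto $c$ reduces the quadratic and lands where the bumps vanish. So the maximum is attained in $c$. Substitute $y=a^c+hw$ and $a=a^c+hu$. The map from $w$ to $Z$ has Jacobian $\beta h^k$, and hence
\begin{equation}\label{additive}
v^*(\theta)=v^*(0)-2^{-k}\kappa^2h^{2s-2}\cdot h^k\sum_cF_\beta(\theta_c),
\end{equation}
where
\[
F_\beta(\vartheta)=\int_{[0,1]^k}\min_{u\in[0,1]^k}\Big\{\frac{(u_1-w_1)^2}2+\frac{\|u_{-1}-w_{-1}\|_2^2}{2\beta}+\vartheta W(u)\Big\}\,dw.
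\]
Taking $u=(0,w_{-1})$ shows that $0\le F_\beta\le1/2$. Since $s>2$, we have $\beta\to0$. By compactness and monotone convergence, for each $\vartheta\ge0$,
\[
F_\beta(\vartheta)\to F(\vartheta)=\int_{[0,1]^k}\min_{u_1\in[0,1]}\Big\{\frac{(u_1-w_1)^2}2+\vartheta W(u_1,w_{-1})\Big\}\,dw.
\]
The function $F$ is bounded on $[0,\infty)$, and $F(0)=0<F(1)$. It is therefore not a polynomial.

\emph{Step 3: two priors.}
Fix an integer $l_0>\max(1,1/\iota)$. Some divided difference of $F$ of order $l_0$ is nonzero, for otherwise $F$ would equal an interpolating polynomial. This divided difference is integration against a finitely supported signed measure that annihilates polynomials of degree below $l_0$. Normalize its positive and negative parts to probability measures $\varpi_0$ and $\varpi_1$, and choose $\bar\theta$ so that both are supported in $[0,\bar\theta]$. Their moments of order below $l_0$ agree, and $\int F\,d\varpi_0\ne\int F\,d\varpi_1$.

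Under prior $i$, draw the $\theta_c$ independently from $\varpi_i$. By Chebyshev's inequality, $h^k\sum_cF_\beta(\theta_c)\to\int F\,d\varpi_i$ in probability. By \eqref{additive}, the two priors concentrate $v^*$ within $o(h^{2s-2})$ of two points whose distance is of order $h^{2s-2}$.

\emph{Step 4: the priors are indistinguishable.}
Condition on all $(X_i,A_i)$, whose law does not depend on $\theta$. The sufficient statistics for the $\theta_c$ are independent $\mathcal N(\varrho_c\theta_c,1)$ variables, where
\[
\varrho_c^2=\kappa^2h^{2s}\sum_iW\{(A_i-a^c)/h\}^2.
\]
Since $\iota\le s/k$, the quantity $nh^k$ grows polynomially. With probability tending to one, the interior of every cube contains at most $2nh^k$ actions. On that event, $\max_c\varrho_c^2\le Cnh^{2s+k}\le Cn^{-\iota}$.

Fix $c$, and translate so that both priors have mean zero. Let $m_{il}$ be the $l$th central moment of $\varpi_i$, let $f_i$ be the resulting mixture density, and let $\phi$ be the standard normal density. Jensen's inequality gives $f_0\ge\phi\exp(-\varrho_c^2\bar\theta^2/2)$. Also $f_i/\phi=\sum_l\varrho_c^lm_{il}\mathrm{He}_l/l!$, where the Hermite polynomials $\mathrm{He}_l$ are orthogonal under $\phi$ with squared norms $l!$. Thus
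\[
\chi^2(f_1,f_0)\le e^{\varrho_c^2\bar\theta^2/2}\sum_{l\ge l_0}\frac{\varrho_c^{2l}(m_{1l}-m_{0l})^2}{l!}\le Cn^{-\iota l_0}.
\]
There are at most $n$ cubes and $\iota l_0>1$. The $\chi^2$ divergence of the product mixtures tends to zero, and so does the total variation distance between the two laws of the data.

Every test between the priors therefore has error probabilities summing to at least $1-o(1)$. Consider the test that selects whichever of the two points in Step~3 is closer to $\widetilde v$. It shows that, under one of the priors, $|\widetilde v-v^*|\ge h^{2s-2}/C$ with probability at least $1/2-o(1)$. Since $(2s-2)/(2s+k)<1$, we have $h^{2s-2}\gg n^{-(2s-2)/(2s+k)-\iota}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Use the same design and noise, and put $h=n^{-1/(2s+k)}$. Compare $Q=0$ with $Q(x,a)=\kappa h^sW(a/h)$. Both laws lie in $\cP_n$ for small $\kappa$. Their values differ by $\kappa h^s\max W$, and the Kullback--Leibler divergence between the samples is at most $Cn\kappa^2h^{2s+k}=C\kappa^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $\kappa$. The same testing argument proves (iii).
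\end{proof}

\end{document}
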